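\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Block Directed Markov Random Fields\\ without Knowing the Order of the Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Directed Markov Random Fields (BDMRFs) model mixed data by chaining exponential family conditional random fields along a directed acyclic graph of blocks. Yang et al.\ (2014) gave a recovery guarantee when the order of the blocks is known, and asked what can be learned when it is not. We show that the order can be learned together with the graph, in polynomial time, for arbitrary one-parameter exponential families and blocks of any size, provided that at most one block contains binary variables. Suppose there are $p$ variables in $m$ blocks, with edge weights of magnitude at least $\alpha$ and with bounded degrees, weights and fourth moments. We prove that the minimax sample size at error probability $\delta$ has order
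\[
\alpha^{-2}\log(p/\delta)+\alpha^{-4}\log(m/\delta).
\]
The cost of an unknown order is thus additive and independent of $p$. No incoherence, eigenvalue or faithfulness condition is needed. For $m\ge3$ the lower bound holds even for the undirected skeleton. We also give guarantees for growing degrees, and show that neither the restriction on binary blocks nor knowledge of the blocks can be dropped in general.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Measurements on a common set of subjects often come in groups, such as binary mutations, continuous methylation levels and sequencing counts. The BDMRFs of Yang, Ravikumar, Allen, Baker, Wan and Liu~\cite{source} treat each group as a block, with undirected edges inside blocks and directed edges between them. An analyst usually knows which block a variable belongs to. Which block influences which may well be the question under study.

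The main theorem of~\cite{source}, Theorem~8, takes this order as input. Its authors simulate the case of an unknown order and leave its theory open, along with the case of unknown blocks. We determine the cost of an unknown order, and show that unknown blocks make recovery impossible in general.

\subsection{Background and Related Work}

\subsubsection{Neighborhood Selection with a Known Order}
Let $d$ bound the number of parents and within-block neighbors of a node. Theorem~8 of~\cite{source} concerns $\ell_1$-penalized node-conditional likelihoods whose Hessians have smallest eigenvalue $\rho_{\min}$. It gives parameter error $O(\rho_{\min}^{-1}\sqrt{d\log p/n})$ and exact recovery when
\begin{equation}\label{eq:old}
n\gtrsim d^2\log p\,\log^2\max\{n,p\}+\frac{d\log p}{\rho_{\min}^2\alpha^2}.
\end{equation}
It extends a line of analysis~\cite{crf,jmlr} that also uses incoherence and light tails. For undirected discrete models, incoherence was later removed by using the fact that a variable stays unpredictable given all the others~\cite{vuffray,klivans,wu}. We use the same principle. In a BDMRF it needs a different proof, because the conditional law of a parent involves the log-partition function of an entire child block.

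\subsubsection{Directed Acyclic Graphs}
When every block is a single node, a BDMRF is a generalized linear DAG model. Park and Raskutti~\cite{ods} order the nodes from the top down, using the overdispersion caused by omitting a parent; see also~\cite{layers}. This work is closest to ours, and our ordering strategy comes from it. Their scores require a quadratic variance function. For Poisson DAGs, Park and Park~\cite{mrs} obtain a sufficient sample size of order $d^2\log^9p$. Deng, Lee and Aragam~\cite{deng} treat generalized linear DAGs through the global minimizers of a nonconvex program, assuming a likelihood gap between orders and $n\gtrsim p^4$. Song, Park and Park~\cite{song} allow unknown families but require nonlinear natural parameters, whereas ours are linear.

Gaussian DAGs with equal or known noise variances are identifiable~\cite{peters,ghoshal}. Daskalakis, Kandiros and Yao~\cite{dky} determine the equal-variance sample complexity up to a factor $d$, and the exponent in $\alpha^{-4}$ already appears in their bounds.

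\subsubsection{Chain Graphs}
Constraint-based methods recover a Markov equivalence class of chain graphs under faithfulness~\cite{lwf}. For linear chain graph models, identifiability has been shown under determinant conditions on the noise covariances~\cite{amp} and under low-rank plus sparse conditions~\cite{zhao}. We know of no earlier recovery guarantee for mixed exponential family chain graphs with an unknown order.

\subsection{Summary \& Organization}
Section~\ref{sec:model} specifies the model and a curvature condition, and shows that bounded total edge weight at each node implies this condition under mild provisos. Section~\ref{sec:learn} gives the estimator and our main result, Theorem~\ref{thm:main}. The estimator uses a bounded overdispersion statistic that works for every exponential family with at least three support points. A screening step lets it test at most $m$ nodes per block in each round, which is how $\log m$ replaces $\log p$. Section~\ref{sec:limits} gives the lower bound and the impossibility results. Proofs are in the Appendix.

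\section{Block Directed Markov Random Fields}\label{sec:model}

\subsection{Model Specification}
We use the pairwise model with linear covariate functions from~\cite[Section~4]{source}. Let $V=\{1,\dots,p\}$ with $p\ge2$. We identify $X_s$ with its sufficient statistic. Its family is then described by a known probability measure $\nu_s$ on $\mathbb R$, with
\[
D_s(\eta)=\log\int e^{\eta x}\nu_s(dx).
\]
Any member of the family can serve as $\nu_s$, since the choice only shifts an intercept. As in~\cite{source}, Gaussian nodes have a known conditional variance.

Let $V_1,\dots,V_m$ partition $V$, and put $V_{<j}=\bigcup_{i<j}V_i$. The density of $X$ with respect to $\bigotimes_s\nu_s$ is $\prod_jq_j$, where
\begin{equation}\label{eq:model}
\log q_j(x_{V_j}\mid x_{V_{<j}})
=\sum_{s\in V_j}\Big(\theta_{s0}+\sum_{t\in V_{<j}}\theta_{st}x_t\Big)x_s
+\sum_{\{s,t\}\subseteq V_j}\theta_{st}x_sx_t-A_j(x_{V_{<j}})
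\end{equation}
and the normalizers $A_j$ are finite. The numbering of the blocks is hidden from the learner.

Within a block $\theta_{st}=\theta_{ts}$. Set $\theta_{st}=0$ if $t=s$ or if $t$ lies in a later block than $s$. Put $X_0=1$ and
\[
\theta_s=(\theta_{st})_{t\in\{0\}\cup V},\qquad \eta_s=\ip{\theta_s}{X},\qquad S_s=\{t\in V:\theta_{st}\ne0\}.
\]
The sets $S_s$ determine the graph, including its directions. Let $d\ge1$ and $\alpha\in(0,1]$ satisfy $|S_s|\le d$ and $|\theta_{st}|\ge\alpha$ for $t\in S_s$. The norms $\|v\|_1,\|v\|_2$ include coordinate $0$, whereas $|v|_1,|v|_\infty$ omit it.

Block $i\ne j$ is a \emph{parent} of block $j$ if $S_s\cap V_i\neq\emptyset$ for some $s\in V_j$. For $s\in V_j$, let $N_s$ consist of $0$ and all nodes other than $s$ that do not lie in a strict descendant of block $j$. Integrate out the descendant blocks in reverse order. The only remaining factor that involves $x_s$ is $q_j$, so
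\begin{equation}\label{eq:cond}
\P[X_s\in dx\mid X_{N_s}]=e^{\eta_sx-D_s(\eta_s)}\nu_s(dx).
\end{equation}

A node is \emph{binary} if $\nu_s$ has a two-point support. The learner receives the partition and a correctly ordered list $\cK$ of some of the blocks, which includes every block containing a binary node. The other blocks are \emph{free}. The setting of~\cite{source} is the case with no free block. If at most one block contains binary nodes, \emph{no information about the order is required}.

\subsection{Regularity Conditions}

\begin{condition}\label{c:basic}
There is $L\ge1$ such that, for every $s$, $\E X_s^4\le L^4$ and $\|\theta_s\|_2\le L$. Moreover, $[-L,L]$ contains closed intervals $I_{s1}<I_{s2}<I_{s3}$, possibly single points, that are at least $1/L$ apart and each have $\nu_s$-mass at least $1/L$. A binary node has only $I_{s1}$ and $I_{s2}$.
\end{condition}

Such intervals exist, for some $L$, for any fixed finite collection of nondegenerate families. For $R\ge1$ and $h(z)=\min\{1,z^2\}$, define
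\[
H_s=\{|\eta_s|\le R,\ D_s(\eta_s)\le R\},\qquad Q_s(v)=\E\big[\mathbf 1_{H_s}\,h(\ip vX)\big].
\]

\begin{condition}\label{c:curv}
There are $R\ge1$ and $0<\rho\le\kappa\le1$ such that, for every $s$, $\P[H_s]\ge1/2$ and
\[
Q_s(v)\ge\max\big\{\kappa|v|_\infty^2,\ \rho\|v_{S_s}\|_2^2\big\}
\]
for all $v$ supported on $N_s$ with $\|v\|_2\le1$.
\end{condition}

This is a truncated analogue of the Hessian condition in~\cite{source}; we do not claim that the two are equivalent. Part (a) of the next theorem shows that it often holds automatically.

\begin{theorem}\label{thm:curv}
Assume Condition~\ref{c:basic}.
\begin{enumerate}
\item[(a)] \textnormal{(Bounded Width)} Let $w,k\ge1$. Suppose $\|\theta_t\|_1\le w$ and $\sum_s|\theta_{st}|\le w$ for all $t\in V$. Suppose also that either each node has children in at most $k$ blocks, or $\E e^{|X_s|/k}\le2$ for all $s$. Then Condition~\ref{c:curv} holds with $R,\kappa$ depending only on $(L,w,k)$, and $\rho=\kappa/d$.
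\item[(b)] \textnormal{(Well-Conditioned Covariates)} Let $K\ge1$ and $\rho_0\in(0,1]$. Suppose that for every $s$ we have $\E|\eta_s|\le K$, the covariance matrix of $X_{N_s\setminus\{0\}}$ has eigenvalues at least $\rho_0$, and $\E\ip vX^4\le K(\E\ip vX^2)^2$ for all $v$ supported on $N_s$. Then Condition~\ref{c:curv} holds with $\kappa=\rho=\rho_0/(16K)$ and $R$ depending only on $(L,K)$.
\end{enumerate}
\end{theorem}

The first alternative in (a) holds whenever the degree or the number of blocks is bounded. It permits variables without exponential moments, such as Poisson counts with Gaussian parents.

\section{Learning BDMRFs with an Unknown Order}\label{sec:learn}

\subsection{A Loss and a Test for Every Family}
Fix a node and omit its subscript. Let $I=\bigcup_kI_k$, and put
\[
\mu_k(u)=\int_{I_k}e^{ux}\nu(dx),\qquad \Lambda(u)=\log\sum_k\mu_k(u),\qquad
\ell(x,u)=\mathbf 1_I(x)\,\{\Lambda(u)-ux\}.
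\]
Thus $\ell$ is the negative log-likelihood of the family conditioned on $I$. It is finite, convex and $2L$-Lipschitz in $u\in\mathbb R$, with second derivative at most $L^2$.

For a nonbinary node, let $\bar x_k=\mu_k'/\mu_k\in I_k$, $\omega=(\bar x_3-\bar x_2)/(\bar x_3-\bar x_1)$ and $\mu=\min_k\mu_k$. Define
\begin{equation}\label{eq:psi}
\psi(x,u)=\mu(u)\left\{\omega(u)\frac{\mathbf 1_{I_1}(x)}{\mu_1(u)}-\frac{\mathbf 1_{I_2}(x)}{\mu_2(u)}+(1-\omega(u))\frac{\mathbf 1_{I_3}(x)}{\mu_3(u)}\right\}\in[-1,1].
\end{equation}
The sign pattern $+,-,+$ is that of Shaked's two-crossings theorem for exponential family mixtures~\cite{shaked}. Let $\E_\eta$ denote expectation for $Y\sim e^{\eta x-D(\eta)}\nu(dx)$, and put
\[
e(\eta,u)=\E_\eta[\ell(Y,u)-\ell(Y,\eta)],\qquad g(\eta,u)=\E_\eta\psi(Y,u).
\]

\begin{lemma}\label{lem:psi}
There are $c,C>0$, depending only on $(L,R)$, such that for all $u\in\mathbb R$ and all $\eta$ with $D(\eta)<\infty$:
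\begin{enumerate}
\item[(a)] $e(\eta,u)\ge0$, and for a nonbinary node $0\le g(\eta,u)\le C\,e(\eta,u)$;
\item[(b)] if $|\eta|\le R$ and $D(\eta)\le R$, then $e(\eta,u)\ge c\,h(u-\eta)$, and for a nonbinary node $g(\eta,u)\ge c\,h(u-\eta)$.
\end{enumerate}
\end{lemma}

The mean of $\psi$ is therefore small when a fitted natural parameter is accurate, and positive when it is not. Unlike the excess loss, it can be estimated without knowing the true parameter. For example, in the Poisson family with $I_k=\{k-1\}$, $g(\eta,u)$ is a positive multiple of $(1-e^{\eta-u})^2$.

\subsection{The Estimator}
We observe i.i.d.\ samples $X^{(1)},\dots,X^{(2n)}$. Fix $\delta\in(0,1/2]$, let $\eps=\sqrt{\log(p/\delta)/n}$, and let $\widetilde X$ be $X$ with each coordinate clipped to $[-1/\eps,1/\eps]$. The first half of the sample defines
\[
\cL_s(\beta)=\frac1n\sum_{l=1}^n\ell_s\big(X_s^{(l)},\ip{\beta}{\widetilde X^{(l)}}\big),\qquad F_s(\beta)=\cL_s(\beta)+\lambda|\beta|_1 .
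\]
Let $\mathbb B_U$ be the set of vectors supported on $U$ with $\|\beta\|_2\le L$. To \emph{fit $s$ on $U$} means to compute, by a fixed deterministic method, a point $\hat\beta_s\in\mathbb B_U$ with
\begin{equation}\label{eq:vi}
\ip{\nabla\cL_s(\hat\beta_s)}{\beta-\hat\beta_s}+\lambda|\beta|_1-\lambda|\hat\beta_s|_1\ge-\eps^2\qquad\text{for all }\beta\in\mathbb B_U.
\end{equation}
An exact minimizer of $F_s$ over $\mathbb B_U$ qualifies. The second half of the sample gives the statistic
\[
T_s=\frac1n\sum_{l=n+1}^{2n}\psi_s\big(X_s^{(l)},\ip{\hat\beta_s}{X^{(l)}}\big).
\]

\paragraph{Algorithm 1.} Start with $\cA=\emptyset$, and repeat the following round until $\cA$ contains every block.
\begin{enumerate}
\item For each $j\notin\cA$ and $s\in V_j$, fit $s$ on $U=\{0\}\cup\bigcup_{i\in\cA}V_i\cup(V_j\setminus\{s\})$.
\item For each free $j\notin\cA$, choose a set of test nodes. The \emph{full} version takes all of $V_j$. The \emph{screened} version takes, for each $i\notin\cA\cup\{j\}$, one node $s\in V_j$ that maximizes $\max_{t\in V_i}|\nabla_t\cL_s(\hat\beta_s)|$.
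\item Add to $\cA$ every free $j\notin\cA$ whose test nodes all satisfy $T_s\le\xi$. If there is none, add the first remaining block of $\cK$, or stop with failure if none remains.
\item For $s$ in the blocks just added and $t\in V$, set $\hat\theta_{st}=\hat\beta_{st}\mathbf 1\{|\hat\beta_{st}|>\alpha/2\}$.
\end{enumerate}

\subsection{Statistical Guarantees}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:basic} and~\ref{c:curv}. There are constants $c_\lambda,c_\xi,C>0$, depending only on $(L,R)$, with the following property. Set $\lambda=c_\lambda\eps$ and $\xi=c_\xi\kappa\alpha^2$. Run the full version of Algorithm~1 with
\begin{equation}\label{eq:full}
n\ge C\left(\frac{d}{\rho\kappa\alpha^2}+\frac1{\kappa^2\alpha^4}\right)\log\frac p\delta,
\end{equation}
or the screened version with
\begin{equation}\label{eq:screen}
n\ge C\left(\frac{d}{\rho^3\alpha^2}\log\frac p\delta+\frac1{\kappa^2\alpha^4}\log\frac m\delta\right).
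\end{equation}
Then, with probability at least $1-\delta$, the following hold for all $s\in V$.
\begin{enumerate}
\item[(a)] \textnormal{(Parameter Error)} $\displaystyle\Big(\sum_{t\in V}(\hat\theta_{st}-\theta_{st})^2\Big)^{1/2}\le\frac C\rho\sqrt{\frac{d\log(p/\delta)}n}$.
\item[(b)] \textnormal{(Structure Recovery)} $\{t:\hat\theta_{st}\ne0\}=S_s$. Thus all edges within and between blocks are recovered, with their directions.
\item[(c)] \textnormal{(Order Recovery)} Every block enters $\cA$ after its parents.
\end{enumerate}
If no block is free, the $\alpha^{-4}$ terms may be omitted. The running time is polynomial in $(n,p)$, counting each evaluation of the univariate integrals $\mu_k,\mu_k'$ as one operation.
\end{theorem}

Suppose the order is known and the curvature constants are fixed. Then the theorem gives the error rate of~\cite{source} without the first term of~\eqref{eq:old}, and without incoherence or exponential tails. For an unknown order, it combines with Theorem~\ref{thm:curv}(a) as follows.

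\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:curv}(a), the graph and a valid order are recovered in polynomial time with probability at least $1-\delta$ once
\[
n\ge C(L,w,k)\,\min\left\{\frac{\log(p/\delta)}{\alpha^4},\ \ \frac{d^4\log(p/\delta)}{\alpha^2}+\frac{\log(m/\delta)}{\alpha^4}\right\}.
\]
In particular, if the skeleton has bounded degree, Condition~\ref{c:basic} alone implies that
\[
O\big(\alpha^{-2}\log(p/\delta)+\alpha^{-4}\log(m/\delta)\big)
\]
samples suffice.
\end{corollary}

To see this, substitute $\rho=\kappa/d$ in~\eqref{eq:full} and~\eqref{eq:screen}, and note that we may take $d\le w/\alpha$. A bound on the degree, together with $\|\theta_s\|_2\le L$, bounds both $w$ and $k$.

\section{Limits of Learning BDMRFs}\label{sec:limits}

\subsection{Optimality of the Sample Size}

\begin{theorem}\label{thm:lower}
Fix any partition of $V$ into $m\ge3$ blocks, $\alpha\in(0,1]$ and $\delta\in(0,1/4]$. Consider the BDMRFs on this partition, in any order, with all $\nu_s=\mathcal N(0,1)$, zero intercepts, degrees at most $2$, variances at most $3$ and edge weights of magnitude in $[\alpha,1]$. An estimator that recovers the undirected skeleton of each such model from $N$ samples with probability at least $1-\delta$ requires
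\[
N\ge\max\left\{\frac{\log((p-1)/\delta)}{2\alpha^2},\ \frac{\log(\lfloor m/3\rfloor/\delta)}{2\alpha^4}\right\}.
\]
The first bound holds even if the order is known. For $m=2$, recovering the graph with its directions requires the same, with $1$ in place of $\lfloor m/3\rfloor$.
\end{theorem}

These models satisfy Condition~\ref{c:basic} with an absolute constant $L$. Hence the bounded-degree rate in Corollary~\ref{cor} is minimax optimal for every partition with $m\ge2$. When $m\ge p^c$ for a fixed $c>0$, the corollary is optimal with no bound on the degree. The theorem also limits any attempt to learn the edges while ignoring their directions, an approach suggested by the simulations in~\cite{source}.

\subsection{Necessity of the Side Information}

\begin{proposition}\label{prop:need}
\begin{enumerate}
\item[(a)] There are two BDMRFs on the same two binary blocks, in opposite orders, with the same distribution and number of edges but different skeletons.
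\item[(b)] There are two BDMRFs with all $\nu_s=\mathcal N(0,1)$, on different partitions into two blocks, with the same distribution and number of edges but different skeletons. Moreover, given the exact covariance matrix of a two-block model of this type with degree at most $5$, it is NP-hard to find the skeleton of any two-block representation.
\end{enumerate}
\end{proposition}

\section{Discussion}
The order of the blocks of a pairwise BDMRF can be learned from data. For bounded degrees this costs an additional $\Theta(\alpha^{-4}\log(m/\delta))$ samples, which changes the sample size by only a constant factor when $\log(p/\delta)\ge\alpha^{-2}\log(m/\delta)$.

Several limitations remain. The constants in Theorem~\ref{thm:curv}(a) deteriorate very quickly with $(L,w,k)$, and we do not claim that the dependence on $d$ is optimal. The tuning parameters use bounds on the constants of the model class. The lower bound uses Gaussian nodes, so some other families may be easier. Finally, the test relies on correctly specified families, since it reads any overdispersion as evidence of a missing parent.

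\begin{thebibliography}{99}\small
\bibitem{source} E. Yang, P. Ravikumar, G. I. Allen, Y. Baker, Y.-W. Wan and Z. Liu. A general framework for mixed graphical models. arXiv:1411.0288, 2014.
\bibitem{crf} E. Yang, P. Ravikumar, G. I. Allen and Z. Liu. Conditional random fields via univariate exponential families. \emph{NIPS}, 2013.
\bibitem{jmlr} E. Yang, P. Ravikumar, G. I. Allen and Z. Liu. Graphical models via univariate exponential family distributions. \emph{JMLR} 16, 2015.
\bibitem{vuffray} M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NIPS}, 2016.
\bibitem{klivans} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{wu} S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}, 2019.
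\bibitem{ods} G. Park and G. Raskutti. Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). arXiv:1704.08783, 2017.
\bibitem{layers} W. Zhou, X. He, W. Zhong and J. Wang. Efficient learning of quadratic variance function directed acyclic graphs via topological layers. arXiv:2111.01560, 2021.
\bibitem{mrs} G. Park and S. Park. High-dimensional Poisson DAG model learning using $\ell_1$-regularized regression. arXiv:1810.02501, 2018.
\bibitem{deng} C. Deng, I. Lee and B. Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667, 2026.
\bibitem{song} E. Song, H. Park and G. Park. Discrete score matching enables causal discovery from count data. arXiv:2609.39326, 2026.
\bibitem{peters} J. Peters and P. B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 2014.
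\bibitem{ghoshal} A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. arXiv:1707.04673, 2017.
\bibitem{dky} C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.
\bibitem{lwf} M. A. Javidian, M. Valtorta and P. Jamshidi. Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037, 2020.
\bibitem{amp} Y. Wang and A. Bhattacharyya. Identifiability of AMP chain graph models. arXiv:2106.09350, 2021.
\bibitem{zhao} R. Zhao, H. Zhang and J. Wang. Identifiability and consistent estimation for Gaussian chain graph models. arXiv:2303.01031, 2023.
\bibitem{shaked} M. Shaked. On mixtures from exponential families. \emph{J. Roy. Statist. Soc. B} 42, 1980.
\bibitem{geer} S. van de Geer. High-dimensional generalized linear models and the Lasso. \emph{Ann. Statist.} 36, 2008.
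\bibitem{fan} J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49, 2021.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{beck} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{gj} M. Garey and D. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:curv}}

\paragraph{The event $H_s$.} Suppose $\E|\eta_s|\le K$; in part (a) this holds with $K=wL$. By Markov's inequality, with probability at least $1-(K+L)/B$ both $|\eta_s|\le B$ and $\E[|X_s|\mid X_{N_s}]\le B$. On that event, \eqref{eq:cond} gives
\[
\tfrac12\le\P[|X_s|\le2B\mid X_{N_s}]\le e^{2B^2-D_s(\eta_s)}.
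\]
Consequently
\begin{equation}\label{eq:tight}
\P[H_s^c]\le(K+L)/B\qquad\text{when }R=2B^2+1.
\end{equation}

\paragraph{Part (b).} Choose $R$ so that $\P[H_s^c]\le1/(8K)$. We have $\E\ip vX^2\ge\rho_0\|v_V\|_2^2$. By the Paley--Zygmund inequality, $\ip vX^2\ge\rho_0\|v_V\|_2^2/2$ with probability at least $1/(4K)$. Hence $Q_s(v)\ge\rho_0\|v_V\|_2^2/(16K)$ for $\|v\|_2\le1$.

\paragraph{Part (a).} We reveal the blocks one at a time and bound how much each can tell about a given variable. Fix $t\in V_j$. For $i\ge j$, let $p_i(x,y)$ be the density of the first $i$ blocks, where $x$ is coordinate $t$ and $y$ collects the others. Let $\nu(dy)$ be the corresponding product measure. Define
\[
\pi_i(dx,dx',dy)=\mathbf 1_{I_{t1}}(x)\mathbf 1_{I_{t2}}(x')\min\{p_i(x,y),p_i(x',y)\}\,\nu_t(dx)\nu_t(dx')\nu(dy),
\]
and let $\phi_i\le1$ be its total mass. Since $\nu_t$ is a probability measure, the $(x,y)$-marginal of $\pi_i$ has a density $Z\in[0,1]$ with respect to the law of the first $i$ blocks, and $\E Z=\phi_i$. The same holds for the $(x',y)$-marginal.

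Use~\eqref{eq:tight} to choose $R_0$ for which $\P[H_t]\ge1/2$. On this event the density in~\eqref{eq:cond} is at least $e^{-R_0(L+1)}$ on $[-L,L]$. Therefore
\[
\phi_j\ge e^{-R_0(L+1)}/(2L^2).
\]

Now let $i>j$, $w_i=\sum_{s\in V_i}|\theta_{st}|$ and $W=\sum_{s\in V_i}\theta_{st}X_s$. Given $(x,x',y)$, write $q=q_i(\cdot\mid x,y)$ and $q'=q_i(\cdot\mid x',y)$. The moments $\E_q|W|$ and $\E_{q'}|W|$ are finite $\pi_{i-1}$-almost everywhere. By~\eqref{eq:model},
\[
\log(q/q')=\zeta-(x'-x)W,\qquad \zeta=A_i(x',y)-A_i(x,y).
\]
Nonnegativity of $\mathrm{KL}(q'\|q)$ gives $\zeta\le(x'-x)\E_{q'}W$. By Jensen's inequality,
\[
\int\min\{q,q'\}=\E_q\exp\{-(\log(q/q'))_+\}\ge\exp\{-2L(\E_q|W|+\E_{q'}|W|)\}.
\]
The minimum of two products is at least the product of the minima. Applying Jensen's inequality again, under $\pi_{i-1}/\phi_{i-1}$, we get
\begin{equation}\label{eq:rec}
\phi_i\ge\phi_{i-1}\exp\{-4Lw_i\,\tau(\phi_{i-1})\},\qquad
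\tau(\phi)=\max_s\ \sup_{0\le Z\le1,\ \E Z=\phi}\frac{\E[Z|X_s|]}{\phi}.
\end{equation}

Under the first alternative, at most $k$ of the $w_i$ are nonzero, and $\tau(\phi)\le L/\phi$. So $\phi_m$ is at least the $k$-th iterate, started at $\phi_j$, of the positive increasing map $\phi\mapsto\phi e^{-4L^2w/\phi}$.

Under the second alternative, Jensen's inequality gives $\exp\{\E[Z|X_s|]/(k\phi)\}\le2/\phi$, so $\tau(\phi)\le k\log(2/\phi)$. Then~\eqref{eq:rec} yields $\log(2/\phi_i)\le(1+4Lkw_i)\log(2/\phi_{i-1})$. Hence $\log(2/\phi_m)\le e^{4Lkw}\log(2/\phi_j)$.

In both cases $\phi_m\ge\phi_*>0$, where $\phi_*$ depends only on $(L,w,k)$. Choose $R$ so that $\P[H_s^c]\le\phi_*/4$ for all $s$. The triples for which both configurations $(x,y)$ and $(x',y)$ lie in $H_s$ have $\pi_m$-mass at least $\phi_*/2$. Since $|x-x'|\ge1/L$, one of the two configurations has $|\ip v\cdot|\ge|v_t|/(2L)$. Both marginals of $\pi_m$ are bounded by the law of $X$, so for $\|v\|_2\le1$,
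\[
2Q_s(v)\ge\frac{\phi_*}2\cdot\frac{v_t^2}{4L^2}.
\]
As $t\in V$ was arbitrary, we may take $\kappa=\phi_*/(16L^2)$. Finally, $\|v_{S_s}\|_2^2\le d|v|_\infty^2$ gives $\rho=\kappa/d$. \qed

\subsection{Proof of Lemma~\ref{lem:psi}}
In this and the next subsection, $c$ and $C$ denote positive constants depending only on $(L,R)$.

\paragraph{The loss.} Let $\E^I_v$ denote expectation under the law $\mathbf 1_I(x)e^{vx-\Lambda(v)}\nu(dx)$, whose mean and variance are $\Lambda'(v)$ and $\Lambda''(v)$. Let $J$ be the interval between $\eta$ and $u$. Then
\begin{equation}\label{eq:breg}
e(\eta,u)=\P_\eta[I]\{\Lambda(u)-\Lambda(\eta)-(u-\eta)\Lambda'(\eta)\}=\P_\eta[I]\int_J|v-u|\Lambda''(v)\,dv\ge0.
\end{equation}
Under the hypotheses of (b), $\P_\eta[I]\ge e^{-R(L+1)}/L$. For $|v|\le R+1$, the separated intervals $I_1,I_2$ each have probability at least $c$ under $\E^I_v$, so $\Lambda''(v)\ge c$. This gives $e(\eta,u)\ge c(u-\eta)^2$ for $|u-\eta|\le1$. Convexity in $u$ gives $e(\eta,u)\ge c$ otherwise.

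\paragraph{Lower bounds on $g$.} Since $\omega\bar x_1+(1-\omega)\bar x_3=\bar x_2$,
\begin{equation}\label{eq:orth}
\int\psi(x,u)e^{ux}\nu(dx)=\int x\,\psi(x,u)e^{ux}\nu(dx)=0.
\end{equation}
Put $z=\eta-u$, and let $x_1<x_2$ be the midpoints of the two gaps between the intervals. Let $f(x)$ be $e^{zx}$ minus the affine function that agrees with it at $x_1$ and $x_2$. By convexity, $f\ge0$ on $I_1\cup I_3$ and $f\le0$ on $I_2$, so $\psi f\ge0$ everywhere. By~\eqref{eq:orth},
\[
g(\eta,u)=e^{-D(\eta)}\int\psi(x,u)f(x)e^{ux}\nu(dx)\ge0.
\]

Assume now the hypotheses of (b), and let $z\ge0$. The case $z\le0$ follows by reflection. For $x\in I_3$ put $y=z(x-x_2)\ge z/(2L)$. The affine function has slope at most $ze^{zx_2}$, so
\[
f(x)\ge e^{zx}\{1-(1+y)e^{-y}\}\ge c\,h(z)e^{zx}.
\]
Keeping only the integral over $I_3$ and using $1-\omega\ge1/(2L^2)$, we obtain
\[
g(\eta,u)\ge c\,h(z)\,e^{-D(\eta)}\mu_3(\eta)\,\frac{\mu(u)}{\mu_3(u)}.
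\]
Here $e^{-D(\eta)}\mu_3(\eta)\ge e^{-R(L+1)}/L$. Also $u\le\eta\le R$, so $e^{ux}\ge e^{-2LR}e^{ux'}$ for $x\in I_1\cup I_2$ and $x'\in I_3$. Hence $\mu(u)/\mu_3(u)\ge e^{-2LR}/L$, which proves (b).

\paragraph{Upper bound on $g$.} Fix $u$ and let $\Gamma(v)=\E^I_v\psi(Y,u)$, so that $g(\eta,u)=\P_\eta[I]\Gamma(\eta)$. By~\eqref{eq:orth}, $\Gamma(u)=\Gamma'(u)=0$. Differentiating,
\[
\Gamma'=\E^I_v[(\psi-\Gamma)(Y-\Lambda')],\qquad \Gamma''=\E^I_v[(\psi-\Gamma)(Y-\Lambda')^2],\qquad \Lambda'''=\E^I_v(Y-\Lambda')^3.
\]
On $I$, the function $\psi(\cdot,u)$ is bounded by $1$ and is $2L$-Lipschitz. Therefore
\[
|\Gamma'|\le2L\Lambda'',\qquad|\Gamma''|\le2\Lambda'',\qquad|\Lambda'''|\le2L\Lambda''.
\]
For $|v-u|\le1$, the last two bounds give $|\Gamma'(v)|\le2e^{2L}|v-u|\Lambda''(v)$. For $|v-u|>1$, the first bound gives the same inequality. Integrating over $J$ and comparing with~\eqref{eq:breg} yields $g(\eta,u)\le2e^{2L}\,e(\eta,u)$. \qed

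\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: population bounds.} Let $\mathcal D_s$ be the convex set of vectors $\beta$ supported on $N_s$ with $\|\beta\|_2\le2L$. For $\Delta$ supported on $N_s$, define the excess risk
\[
\cE_s(\Delta)=\E[\ell_s(X_s,\eta_s+\ip\Delta X)-\ell_s(X_s,\eta_s)]=\E\,e_s(\eta_s,\eta_s+\ip\Delta X),
\]
where the equality follows from~\eqref{eq:cond}. Let $\beta=\theta_s+\Delta\in\mathcal D_s$. Then $v=\Delta/(3L)$ has $\|v\|_2\le1$, and $Q_s(\Delta)\ge Q_s(v)$. By Lemma~\ref{lem:psi} and Condition~\ref{c:curv}, there is $c_0\in(0,1]$ such that
\begin{equation}\label{eq:pop}
\cE_s(\Delta)\ge c_0\max\{Q_s(v),\ \kappa|\Delta|_\infty^2,\ \rho\|\Delta_{S_s}\|_2^2\}
\end{equation}
and, for nonbinary $s$,
\begin{equation}\label{eq:test}
c_0\kappa|\Delta|_\infty^2\le\E\,\psi_s(X_s,\ip\beta X)\le C\cE_s(\Delta).
\end{equation}
To control the intercept, multiply $v_0^2\le2h(\ip vX)+2(\sum_{t\in V}v_tX_t)^2$ by $\mathbf 1_{H_s}$ and take expectations. This gives $v_0^2/2\le2Q_s(v)+2L^2|v|_1^2$. Hence, for some $C_0\ge1$,
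\begin{equation}\label{eq:int}
\|\Delta\|_1\le C_0\big(\sqrt{\cE_s(\Delta)}+|\Delta|_1\big).
\end{equation}

\paragraph{Step 2: the penalized objective.} This step follows van de Geer's analysis of Lipschitz losses~\cite{geer}, with clipping in the manner of~\cite{fan}. Either sample size condition ensures $d\eps^2\le1$. Fix $s$ and $r>0$. We claim that, for a constant $C_1\ge1$ and with probability at least $1-\delta/(4p^2)$,
\begin{equation}\label{eq:emp}
\cL_s(\theta_s+\Delta)-\cL_s(\theta_s)\ge\cE_s(\Delta)-C_1\eps r
\end{equation}
for all $\Delta$ supported on $N_s$ with $\|\Delta\|_1\le r$.

The left side is the empirical mean of
\[
f_\Delta=\ell_s(X_s,\ip{\theta_s+\Delta}{\widetilde X})-\ell_s(X_s,\ip{\theta_s}{\widetilde X}).
\]
Let $B$ be the event that some coordinate in $S_s$ is clipped. Then $\P[B]\le dL^4\eps^4\le L^4\eps^2$. Outside $B$, the function $f_\Delta$ differs from its unclipped version by at most $2L|\ip\Delta{X-\widetilde X}|\le2L\eps\sum_t|\Delta_t|X_t^2$. On $B$, the difference is at most $4L\sum_t|\Delta_t||X_t|$. By Cauchy--Schwarz,
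\[
|\E f_\Delta-\cE_s(\Delta)|\le(2L^3+4L^4)\eps r.
\]

Let $Z$ be the supremum over these $\Delta$ of the absolute difference between the empirical and true means of $f_\Delta$. We use standard inequalities from~\cite{blm}. With independent random signs $\sigma_l$, symmetrization, contraction and Bernstein's maximal inequality give
\[
\E Z\le8Lr\,\E\max_t\Big|\frac1n\sum_{l=1}^n\sigma_l\widetilde X^{(l)}_t\Big|\le Cr\Big(\sqrt{\frac{\log p}n}+\frac{\log p}{n\eps}\Big)\le C\eps r.
\]
For functions bounded by $b_*$ with variances at most $\sigma_*^2$, Talagrand's inequality states that $Z\le2\E Z+C(\sigma_*\sqrt{x/n}+b_*x/n)$ with probability at least $1-e^{-x}$. Here $b_*=2Lr/\eps$ and $\sigma_*=2L^2r$. Taking $x=\log(4p^2/\delta)\le3n\eps^2$ proves~\eqref{eq:emp}.

Now set
\[
\lambda=4C_0C_1\eps,\qquad a=\frac{5\lambda^2d}{c_0\rho},\qquad\xi=\frac{c_0\kappa\alpha^2}2.
\]
Note that $a\ge\lambda^2\ge2\eps^2$. Under either~\eqref{eq:full} or~\eqref{eq:screen}, the ratio $a/(\kappa\alpha^2)$ is as small as we wish when the constant in the theorem is large. In particular $a\le1$.

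\begin{lemma}\label{lem:obj}
Fix $s$ and $b\ge a$. With probability at least $1-\delta/(4p^2)$, every $\beta\in\mathcal D_s$ satisfies $F_s(\beta)\ge F_s(\theta_s)-3b$, and
\[
F_s(\beta)\le F_s(\theta_s)+b\quad\Longrightarrow\quad\cE_s(\beta-\theta_s)\le8b.
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:emp} with $r=2b/(C_1\eps)$. Let $\Delta=\beta-\theta_s$ and $\cE=\cE_s(\Delta)$. By~\eqref{eq:pop} and~\eqref{eq:int},
\[
|\beta|_1-|\theta_s|_1\ge|\Delta|_1-2\sqrt d\,\|\Delta_{S_s}\|_2\ge\frac{\|\Delta\|_1}{C_0}-3\sqrt{\frac{d\,\cE}{c_0\rho}}.
\]
Also $3\lambda\sqrt{d\cE/(c_0\rho)}\le\cE/2+a$ and $\lambda/C_0=8b/r$. So for $\|\Delta\|_1\le r$,
\[
F_s(\beta)-F_s(\theta_s)\ge\frac\cE2+\frac{8b\|\Delta\|_1}r-3b,
\]
which gives both claims in this range. The right side is at least $5b$ when $\|\Delta\|_1=r$. By convexity of $F_s$ and $\mathcal D_s$, the left side is at least $5b$ whenever $\|\Delta\|_1>r$.
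\end{proof}

\paragraph{Step 3: the ideal run.} Call a block $j\notin\cA$ \emph{ready} if all its parents lie in $\cA$. The \emph{ideal run} adds all ready free blocks in each round. If there are none, it adds the first remaining block of $\cK$. That block is ready: the remaining block of smallest index is ready, so it is not free, so it is the first remaining block of $\cK$. The ideal run is deterministic and has at most $m$ rounds. Each of its sets $\cA$ contains all ancestors of its members.

Consider the fits and test nodes that Algorithm~1 would compute from these deterministic sets. There are at most $mp\le p^2$ pairs $(s,\cA)$. For each pair, $\cA$ contains no descendant of the block of $s$, so $U\subseteq N_s$ and $\hat\beta_s\in\mathcal D_s$. Let $M=S_s\setminus U$, and call $s$ \emph{complete} if $M=\emptyset$. A block is ready exactly when all its nodes are complete.

Apply Lemma~\ref{lem:obj} with $b=a$ to each complete pair. In the screened version, also apply it to each incomplete pair, with
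\[
b=c_0\rho\|\theta_{s,M}\|_2^2/9\ge c_0\rho\alpha^2/9\ge a,
\]
where the last inequality follows from~\eqref{eq:screen}. All these events hold with probability at least $1-\delta/4$. Further, $\widetilde X_t^2\le\eps^{-2}$ and $\E\widetilde X_t^4\le L^4$. By Bernstein's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:second}
\max_t\frac1n\sum_{l=1}^n(\widetilde X^{(l)}_t)^2\le C.
\end{equation}
Condition on a first half of the sample for which all of this holds.

If $s$ is complete, then $\theta_s\in\mathbb B_U$. By~\eqref{eq:vi} and convexity, $F_s(\hat\beta_s)\le F_s(\theta_s)+a$. Thus
\begin{equation}\label{eq:risk}
\cE_s(\hat\beta_s-\theta_s)\le8a.
\end{equation}

\paragraph{Step 4: screening finds an incomplete node.} This step concerns only the screened version. Write $G_s=\nabla\cL_s(\hat\beta_s)$.

Let $s$ be complete and $t\in N_s\cap V$. Move coordinate $t$ of $\hat\beta_s$ by $\sqrt a$ against the sign of $G_{st}$, and call the result $\beta'$. Then $\beta'\in\mathcal D_s$. By Lemma~\ref{lem:obj}, the bound $\Lambda''\le L^2$ and~\eqref{eq:second},
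\[
-4a\le F_s(\beta')-F_s(\hat\beta_s)\le-\sqrt a\,|G_{st}|+\lambda\sqrt a+Ca.
\]
Hence
\begin{equation}\label{eq:small}
|G_{st}|\le C\sqrt a.
\end{equation}

Let $s$ be incomplete, with $b$ as in Step~3. Since $\hat\beta_s$ vanishes on $M$, \eqref{eq:pop} gives $\cE_s(\hat\beta_s-\theta_s)\ge9b$. By Lemma~\ref{lem:obj}, $F_s(\hat\beta_s)>F_s(\theta_s)+b$. On the other hand, use convexity of $\cL_s$ and apply~\eqref{eq:vi} to the restriction of $\theta_s$ to $U$. This gives
\[
F_s(\theta_s)\ge F_s(\hat\beta_s)-\eps^2+\sum_{t\in M}G_{st}\theta_{st}.
\]
Since $\eps^2\le b/2$ and $\|\theta_{s,M}\|_2^2\ge\alpha\|\theta_{s,M}\|_1$, it follows that
\begin{equation}\label{eq:large}
\max_{t\in M}|G_{st}|\ge\frac{b}{2\|\theta_{s,M}\|_1}\ge\frac{c_0\rho\alpha}{18}.
\end{equation}
By~\eqref{eq:screen}, this exceeds the bound in~\eqref{eq:small}.

Suppose a free block $j$ is not ready. Take an incomplete $s\in V_j$ and a node $t\in M$ attaining the maximum in~\eqref{eq:large}. Its block $i$ is a parent of $j$ outside $\cA$, so $V_i\subseteq N_{s'}$ for every $s'\in V_j$. Thus~\eqref{eq:small} holds on all of $V_i$ for every complete $s'\in V_j$. The test node selected for the pair $(i,j)$ is therefore incomplete.

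\paragraph{Step 5: the tests.} In both versions, a ready free block has only complete test nodes, and a free block that is not ready has an incomplete test node. All test nodes are nonbinary. For complete $s$, \eqref{eq:test} and~\eqref{eq:risk} bound the conditional mean of $T_s$ by $Ca\le\xi/2$. For incomplete $s$ we have $|\hat\beta_s-\theta_s|_\infty\ge\alpha$, so the conditional mean is at least $2\xi$.

The fits and test nodes do not depend on the second half of the sample. By Hoeffding's inequality, each $T_s$ deviates from its conditional mean by $\xi/2$ or more with probability at most $2e^{-n\xi^2/8}$. The ideal run involves at most $p^2$ tests in the full version and at most $m^3$ in the screened version. By~\eqref{eq:full} or~\eqref{eq:screen}, respectively, all tests are correct with probability at least $1-\delta/2$.

On this event, induction on the rounds shows that Algorithm~1 follows the ideal run, which proves (c). Every node is complete when its block is added, so~\eqref{eq:pop} and~\eqref{eq:risk} give
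\[
|\hat\beta_s-\theta_s|_\infty^2\le\frac{8a}{c_0\kappa}<\frac{\alpha^2}4,\qquad
\|(\hat\beta_s-\theta_s)_{S_s}\|_2^2\le\frac{8a}{c_0\rho}\le\frac{Cd\eps^2}{\rho^2}.
\]
The first bound proves (b). After thresholding, the error is supported on $S_s$, so the second bound proves (a). If no block is free, no test is made and the $\alpha^{-4}$ terms are not used.

\paragraph{Step 6: running time.} There are at most $mp$ fits. The Hessian of $\cL_s$ has norm at most $K_0=L^2(p+1)/\eps^2$. Suppose $\hat\beta_s$ minimizes $F_s$ over $\mathbb B_U$ up to an error $\zeta$. Comparing it with $\hat\beta_s+\tau(\beta-\hat\beta_s)$, for $\tau\in(0,1]$, shows that the left side of~\eqref{eq:vi} is at least $-\zeta/\tau-2\tau K_0L^2$. So~\eqref{eq:vi} follows on taking $\tau=\eps^2/(4K_0L^2)$ and $\zeta=\tau\eps^2/2$. The proximal gradient method reaches this accuracy in $O(K_0L^2/\zeta)$ iterations~\cite{beck}. \qed

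\subsection{Proof of Theorem~\ref{thm:lower}}
Suppose models $P_0,\dots,P_J$ have distinct skeletons and $\mathrm{KL}(P_k\|P_0)\le\gamma$ for all $k$. For some $k\ge1$, the estimator outputs the $k$-th skeleton with probability at most $\delta/J$ under $P_0$. Under $P_k$ it does so with probability at least $3/4$. By data processing,
\begin{equation}\label{eq:kl}
N\gamma\ge\tfrac34\log(J/\delta)-\log2\ge\tfrac14\log(J/\delta).
\end{equation}

For the first bound, let $P_0$ have no edges. At least $p-1$ pairs of nodes lie in different blocks. Let $P_k$ have a single edge of weight $\alpha$ on the $k$-th pair, directed according to one fixed order. Then $\gamma=\alpha^2/2$, and~\eqref{eq:kl} applies.

For the second bound, let $Z_1,Z_2,Z_3$ be independent standard Gaussians. Consider two models on three nodes:
\begin{align*}
\text{type 0:}&\quad Y_1=Z_1,\quad Y_2=Z_2,\quad Y_3=Y_1+\alpha Y_2+Z_3;\\
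\text{type 1:}&\quad Y_1=Z_1,\quad Y_3=Y_1+Z_3,\quad Y_2=\alpha(Y_3-Y_1)+Z_2.
\end{align*}
Nodes $1$ and $2$ are adjacent only in type 1. In both types, $Y_1$ is independent of $(Y_2,Y_3-Y_1)$. This pair has covariance matrix
\[
\Sigma_0=\begin{pmatrix}1&\alpha\\\alpha&1+\alpha^2\end{pmatrix}\qquad\text{or}\qquad\Sigma_1=\begin{pmatrix}1+\alpha^2&\alpha\\\alpha&1\end{pmatrix},
\]
respectively. Both determinants are $1$, so the divergence is $\frac12\{\mathrm{tr}(\Sigma_0^{-1}\Sigma_1)-2\}=\alpha^4/2$.

Form $J=\lfloor m/3\rfloor$ triples from nodes in $3J$ distinct blocks, and leave all other nodes isolated. Let $P_0$ give every triple type 0, and let $P_k$ change the $k$-th triple to type 1. Each model belongs to the stated class for a suitable order of the blocks. Now apply~\eqref{eq:kl} with $\gamma=\alpha^4/2$.

For $m=2$, take one node in each block. The two orientations of an edge of weight $\alpha$ between them have covariances $\Sigma_0$ and $\Sigma_1$. The argument for~\eqref{eq:kl} applies to these two directed graphs with $J=1$. \qed

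\subsection{Proof of Proposition~\ref{prop:need}}

\paragraph{Part (a).} Let every $\nu_s$ be uniform on $\{-1,1\}$. Put two independent uniform nodes $x,y$ in one block and their common child $z$, with weights $1$, in the other. With $J=\frac12\log\cosh2$, the density is
\[
\frac{e^{z(x+y)}}{\cosh(x+y)}=\exp\{z(x+y)-J(1+xy)\}.
\]
By symmetry $z$ is uniform. So the same law is a BDMRF in which $z$ is a parent of $x$ and $y$, and these two are joined by an undirected edge of weight $-J$. Add an independent copy with the roles of the two blocks exchanged. Each order of the blocks now gives a representation with five edges. The undirected edge lies in a different copy in the two representations.

\paragraph{Part (b).} Exact cover by $3$-sets is NP-complete even when each element lies in at most three of the given triples~\cite[problem SP2]{gj}. Take such an instance, with ground set $\mathcal U$, triples $\mathcal T$ and incidence matrix $B\in\{0,1\}^{\mathcal T\times\mathcal U}$. On $V=\mathcal U\cup\mathcal T$, consider the centered Gaussian law with precision matrix
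\[
\Theta=\begin{pmatrix}(1+\gamma^2)\,\mathrm{Id}&-\gamma B^\top\\-\gamma B&\mathrm{Id}\end{pmatrix},\qquad\gamma=\tfrac14.
\]
This matrix is positive definite by diagonal dominance.

By~\eqref{eq:model}, an ordered partition $(V_1,V_2)$ represents this law exactly when the conditional precision $\Theta_{22}$ and the marginal precision $\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$ both have unit diagonal. Here the subscripts refer to $V_1$ and $V_2$. The first requirement says that $V_2\subseteq\mathcal T$, and then $\Theta_{22}=\mathrm{Id}$. The second says that each element of $\mathcal U$ lies in exactly one triple of $V_2$. Thus two-block representations correspond to exact covers.

In such a representation, two elements of $\mathcal U$ are adjacent exactly when they share a triple of the cover. All other edges are the incidences recorded in $B$. So the degree is at most $5$, and the cover can be read from the skeleton. This proves NP-hardness. Finally, let $\mathcal T$ consist of the rows and columns of a $3\times3$ grid. Its two exact covers give different skeletons with the same number of edges. \qed

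\end{document}
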